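# Polynomial-Size Formulations That Approximate the Nonelementary Set-Partitioning Bound of the Fixed-Capacity Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fragment formulations of the dial-a-ride problem (DARP) aim to approach the strength of set partitioning without its exponential size. We prove that both goals can be met when the vehicle capacity is fixed and travel times and costs obey the triangle inequality. For every fixed $\varepsilon>0$, we construct an exact mixed integer formulation of size polynomial in the number of customers and the logarithm of the time horizon. Its constraints do not depend on the costs. Its linear relaxation is within a factor $1+\varepsilon$ of the set-partitioning bound over routes that may revisit customers, with any fleet limit enlarged by the same factor in the comparison. Time windows, ride times, and route durations are not relaxed. Without ride and duration limits, the size is also polynomial in $1/\varepsilon$. With ride limits, size $2^{\Omega(\varepsilon^{-1/3})}$ can be necessary for cost-independent linear relaxations, even at capacity two.

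**Keywords:** dial-a-ride problem • set partitioning • extended formulations • time discretization

## 1. Introduction

In the dial-a-ride problem (DARP), capacitated vehicles carry customers from pickup to delivery locations, subject to time windows and limits on the time spent on board. Set-partitioning models give strong bounds because each column is a route that obeys all of these rules (Gschwind and Irnich 2015). They have exponentially many columns, however. A common simplification of their pricing problem allows a route to serve a customer more than once (Ropke and Cordeau 2009).

Several models try to retain this strength at a size that can be written down. They include $p$-step formulations (Munari, Dollevoet, and Spliet 2017) and fragments, which run from one empty-vehicle state to the next (Alyasiry, Forbes, and Bulmer 2019). Rist and Forbes (2021) observed that customers can leapfrog one another so that a vehicle rarely empties. They introduced restricted fragments, joined at nodes that record a location and the customers on board. Their experiments gave bounds close to those of set partitioning, and they suggested time discretization as a way to improve them. Related event networks are used by Gaul, Klamroth, and Stiglmayr (2022) and strengthened by Golak and Schulz (2026). We know of no polynomial-size DARP formulation with a proven guarantee close to the set-partitioning bound.

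A complete discretization records the current time and the start time of every open ride, so its size is exponential in the encoding length of the data. Dynamic discretization discovery (Boland et al. 2017) and dual-guided refinement (Yarkony et al. 2026) choose a smaller network for the objective at hand. We seek constraints that work for all costs. Some such requirement is needed, as the columns of an optimal basis already form a small model for a single objective.

The closest guarantees concern knapsack problems, which correspond to a sequence of optional tasks with one deadline. Van Vyve and Wolsey (2006) asked for a $(1+\varepsilon)$-approximate formulation of size polynomial in $n$ and $1/\varepsilon$. Bienstock (2008) obtained size $n^{O(1/\varepsilon)}$. For the covering version, Bazzi et al. (2016) obtained a gap of $2+\varepsilon$ with size $(1/\varepsilon)^{O(1)}n^{O(\log n)}$.

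This paper makes four contributions.

1. For acyclic networks with a fixed number of time registers, one linear program (LP) of size polynomial in $N$ is nearly as strong as *every* discretization with $N$ time points per node (Theorem 1).
2. For fixed capacity and $\varepsilon$, and under the triangle inequality, this gives an exact polynomial-size DARP formulation. Its LP bound is within $1+\varepsilon$ of the nonelementary set-partitioning bound with a fleet limit enlarged by $1+\varepsilon$ (Theorem 2).
3. For time windows alone, on any acyclic network, the size is also polynomial in $1/\varepsilon$ (Theorem 3). This covers constrained shortest paths, of which knapsack is a special case.
4. Leapfrogging with ride limits forces size exponential in a power of $1/\varepsilon$ (Theorem 4).

The exponents are large, and we make no computational claims.

Our formulation conserves the flow of short fingerprints of times instead of the times themselves. It draws on dyadic sketches (Cormode and Muthukrishnan 2005), locally consistent distributions (Sherali and Adams 1990), and the use of low-degree polynomials to control errors in such distributions (Kalai, Raz, and Regev 2016). Polynomial size comes from a fingerprint in which failed hashing steps are retried, in the spirit of noisy search (Feige et al. 1994).

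Sections 2 and 3 define the problem and its network. Section 4 constructs the fingerprints, and Section 5 gives the formulation. Section 6 shows that limited leapfrogging requires few time points. Section 7 proves the bounds, and Section 8 concludes.

## 2. The Dial-a-Ride Problem

There are $n\ge2$ customers and $K\le n$ vehicles of capacity $Q$. Customer $p$ has a positive integer demand, a pickup location, a delivery location, and a ride limit $r_p$. The depots are $o^+$ and $o^-$, and the route duration limit is $r_{o^+}$. Location $i$ has a time window $[e_i,l_i]$. Travel times $t_{ij}$, which include service, and costs $c_{ij}$ are nonnegative and obey the triangle inequality. They need not be symmetric. All time data are integers in $[0,H]$, where $H\ge2$.

**Definition 1 (Route).** An *itinerary* is a sequence of stops from $o^+$ to $o^-$ that contains between one and $n$ pickups and respects the capacity. Each customer's pickups and deliveries alternate, beginning with a pickup and ending with a delivery. A *ride* is a pickup together with the next delivery of that customer. The two depot stops form the *depot ride*.

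A *schedule* assigns service times that respect the windows, the travel times, and the limit of every ride. A *route* is an itinerary with a schedule. It is *elementary* if it serves no customer twice.

The DARP asks for at most $K$ routes of minimum total cost that together serve each customer exactly once. Let $a_p(R)$ count the rides of customer $p$ in route $R$. The nonelementary set-partitioning bound is

$$z_{SP}(K)=\min\Big\{\sum_Rc(R)\lambda_R:\ \sum_Ra_p(R)\lambda_R=1\ \ \forall p,\ \ \sum_R\lambda_R\le K,\ \ \lambda\ge0\Big\}.$$

It equals the elementary bound whenever the timing rules prevent repeated service. Infeasible programs have value $+\infty$. The fleet constraint is redundant for $K\ge n$.

By the triangle inequality, deleting a customer ride preserves a schedule and does not increase cost. A fractional solution that covers every customer at least once can therefore be made to cover each exactly once, with no increase in cost or fleet.

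A *zone* is a set of integer time vectors in $[0,H]^j$ defined by integer bounds on the coordinates and their pairwise differences (Dill 1990). Eliminating one variable at a time shows that a coordinate projection of a zone is a zone. It also shows that integer schedules suffice. All times below are integers.

## 3. Register Networks

**Definition 2 (Register Network).** A *register network* is an acyclic directed multigraph with arc set $A$, a source with no entering arcs, and a sink with no leaving arcs. It has a *width* $\kappa$ and a *word length* $b$. Let $I=\{0,\dots,2^b-1\}$. Each arc $a$ has a relation $R_a\subseteq I^\kappa\times I^\kappa$, defined by at most $\kappa$ linear inequalities that may also use $\kappa$ auxiliary variables in $I$. Each inequality has at most three variables, coefficients $\pm1$, and an integer constant of absolute value below $2^b$.

A *path* runs from source to sink, and $m$ bounds its number of arcs. We write $|x|$ for the value of a flow $x$.

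**Definition 3 (Plausible Path).** Give each node $v$ a set $G_v$ of integer *thresholds*. Vectors $y,y'\in I^\kappa$ are *equivalent at $v$* if $y_i<g\Leftrightarrow y'_i<g$ for all $i$ and all $g\in G_v$. A path $(a_1,a_2,\dots)$ is *plausible* if there are pairs $(y^j,\bar y^j)\in R_{a_j}$ such that $\bar y^j$ and $y^{j+1}$ are equivalent at each intermediate node. It is *feasible* if these vectors can be chosen equal.

Plausible paths are those that survive in the relaxed discretization defined by the thresholds.

We represent the DARP by an *event network*, whose nodes extend the location-and-load nodes of Rist and Forbes (2021). Node $(s,i,S)$ means that stop number $s$ is at location $i$ and that the customers in $S$ are on board on arrival. An arc serves $i$ and travels to the next location $j$. A final arc serves $o^-$ and enters the sink with zero travel time and cost. We include exactly the arcs used by itineraries. Paths then correspond to itineraries, and arcs to stops. Here $m=2n+2$ and $|A|=n^{O(Q)}$.

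A *clock vector* at a node lists the current time and the start time of each open ride, all in $[0,H]$. An arc may change the current time from $\sigma$ to $\tau$ if there is a service time $\theta$ with

$$\sigma\le\theta,\qquad e_i\le\theta\le l_i,\qquad\theta+t_{ij}\le\tau.\tag{1}$$

A stop that opens a ride records $\theta$ as its start time. A stop that closes a ride checks its limit and discards its start time. Other start times are unchanged.

The registers are all pairwise differences among zero and the clocks, shifted by $H$. Unused registers are unconstrained. This gives a register network with $\kappa=O(Q^2)$ and $b=O(\log H)$ whose feasible paths are the routes. Any one zone of clock vectors is closed under equivalence once at most $\kappa$ suitable thresholds are included.

## 4. Certifying Fingerprints

Identify $y\in I$ with its bits $y_1,\dots,y_b$, most significant first. Let $y^{(k)}$ be obtained by setting the bits after position $k$ to zero.

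Our LP will describe a separate distribution of times for each choice of hash function. An ordinary collision bound does not apply, because the distribution may depend on that choice. This section constructs hash functions whose collision bound can be enforced by a small linear system.

### 4.1. Construction

Given $0<\delta<1$, put

$$w=\max\{16,\lceil\log_2(b/\delta)\rceil\},\qquad\ell=\lceil w/\log_2w\rceil,\qquad D=4(\lceil\sqrt w\rceil-1).$$

Let $\mathbb F$ be a field of prime order $q\in[w^4,2w^4]$. Then

$$2\ell\le w,\qquad w^\ell\ge2^w\ge b/\delta,\qquad\frac D{q-1}\le\frac1{4w^2}.\tag{2}$$

Choose distinct points $u_{i,j}$, for $1\le i\le w$ and $0\le j<2\ell$, in the grid $\{0,\dots,\lceil\sqrt w\rceil-1\}^4\subset\mathbb F^4$. Interpolation gives polynomials $\phi_{i,j}$ of total degree at most $D$ that equal one at $u_{i,j}$ and zero at the other grid points.

Take a complete $w$-ary tree of height $\ell$, and identify its first $b$ leaves with the bit positions. A *seed* is a sequence $z=(z_1,\dots,z_{2\ell})$ of points of $\mathbb F^4$. It determines linear forms $\psi_{\nu,j}$ on $\mathbb F^b$ for each vertex $\nu$ and each $0\le j\le2\ell$.

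For leaf $k\le b$, let $\psi_{k,0}$ be the $k$th coordinate. All other leaf forms are zero, as is $\psi_{\nu,0}$ for internal $\nu$. If $\nu$ has children $\nu_1,\dots,\nu_w$ and $j\ge1$, define

$$F_{\nu,j}(u)=\sum_{i=1}^w\sum_{j'<j}\phi_{i,j'}(u)\,\psi_{\nu_i,j'},\qquad\psi_{\nu,j}=F_{\nu,j}(z_j).\tag{3}$$

By induction, $F_{\nu,j}$ depends only on $z_1,\dots,z_{j-1}$. The *fingerprint* is the linear map $h_z=(\psi_{\mathrm{root},1},\dots,\psi_{\mathrm{root},2\ell})$.

In (3), each round rehashes all earlier values of the children. A difference that fails to move up the tree in one round thus has another chance in the next.

### 4.2. Certificate Constraints

Fix a bit position $k$, and let $k=\nu^0,\nu^1,\dots,\nu^\ell$ be the vertices from its leaf to the root. A binary string $\omega$ is *open* if it has length below $2\ell$ and fewer than $\ell$ ones. A *history* is an open string or a one-symbol extension of an open string. For open $\omega$ of length $j-1$ with $a$ ones, put $F_\omega=F_{\nu^{a+1},j}$. Call $F_\omega(z_j)$ the *probe* of $\omega$.

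For each seed $z$, open string $\omega$, and affine line $\Lambda\subset\mathbb F^4$, define a *view*. It is the linear span of:

- $\psi_{k,0}$ and the components of $h_z$;
- the probes of the proper prefixes of $\omega$;
- the forms $F_\omega(u)$ for $u\in\Lambda$.

Since $q>D$, the last group has the same span as the coefficients of the restriction of $F_\omega$ to $\Lambda$. A view therefore has dimension at most $4\ell+D+2$.

Introduce a nonnegative weight for each view $W$ and each linear map $f:W\to\mathbb F$. For every two views, require that their weights have the same marginal under restriction to their intersection. An event determined by forms in a common view then has a well-defined weight, written $\operatorname{wt}$.

Let $(\mu_z)$ be measures on $I$, one for each seed, with common total mass $X$. They are *certified at position $k$* if there are such weights with

$$\operatorname{wt}\{f(\psi_{k,0})=c,\ f(h_z)=v\}=\mu_z\{y:y_k=c,\ h_z(y^{(k)})=v\}\tag{4}$$

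for all $z$, $c\in\mathbb F$, and $v\in\mathbb F^{2\ell}$. The numbers of seeds, fingerprint values, weights, and equations are all $q^{O(\ell+D)}=(2b/\delta)^{O(1)}$. They can be listed in polynomial time by Gaussian elimination.

If every $\mu_z$ is the point mass at the same $y$, the family is certified: in each view, put all weight on evaluation at $y^{(k)}$.

**Proposition 1.** *Suppose $(\mu_z)$ is certified at positions $1,\dots,k$. For every $\alpha\in I$, with $z$ uniform,*

$$\mathbb E_z\,\mu_z\{y:y^{(k)}\ne\alpha^{(k)},\ h_z(y^{(k)})=h_z(\alpha^{(k)})\}\le b\delta X.$$

**Proof.** If $k'$ is the last position at which the two prefixes differ, then $y^{(k)}-\alpha^{(k)}=y^{(k')}-\alpha^{(k')}$. By linearity and a union bound, it suffices to prove that at each certified position $k$,

$$\mathbb E_z\,\mu_z\{y:y_k\ne\alpha_k,\ h_z(y^{(k)})=h_z(\alpha^{(k)})\}\le\delta X.\tag{5}$$

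Say that a form $\psi$ *differs* if $f(\psi)\ne\psi(\alpha^{(k)})$. For a history $\omega$, let $Y_\omega$ be the following event: $\psi_{k,0}$ differs, and the probe of each proper prefix differs exactly when the next symbol of $\omega$ is one. Its weight depends only on $z_1,\dots,z_{|\omega|}$.

Let $\omega$ be open, with length $j-1$ and $a$ ones, and fix $z_1,\dots,z_{j-1}$. Let $j'$ be the position of its last one, or zero if there is none. On $Y_\omega$, the form $\psi_{\nu^a,j'}$ differs. By (3), this form is $F_\omega(u^*)$ for a grid point $u^*$.

Consider a line $\Lambda$ through $u^*$ and a corresponding view. For every $f\in Y_\omega$, the function

$$u\longmapsto f(F_\omega(u))-F_\omega(u)(\alpha^{(k)})$$

is a polynomial of degree at most $D$ on $\Lambda$ and is nonzero at $u^*$. It vanishes at no more than $D$ of the other $q-1$ points. These punctured lines partition $\mathbb F^4\setminus\{u^*\}$, so (2) gives

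$$\mathbb E_{z_j}\operatorname{wt}(Y_{\omega0})\le\frac{\operatorname{wt}(Y_\omega)}{4w^2}.$$

Also, $\operatorname{wt}(Y_{\omega1})\le\operatorname{wt}(Y_\omega)$. Hence, if $\omega$ has $s$ zeros, then $\mathbb E_z\operatorname{wt}(Y_\omega)\le(4w^2)^{-s}X$.

Let $C$ be the event that $\psi_{k,0}$ differs but no component of $h_z$ does. For open $\omega$ of length $j-1$, a view whose line contains $z_j$ shows that

$$\operatorname{wt}(C\cap Y_\omega)=\operatorname{wt}(C\cap Y_{\omega0})+\operatorname{wt}(C\cap Y_{\omega1}).$$

Thus $\operatorname{wt}(C)$ is the sum of $\operatorname{wt}(C\cap Y_\omega)$ over histories that are not open. A history with $\ell$ ones contributes zero, because its last probe is a component of $h_z$. There are at most $4^\ell$ others, and each has more than $\ell$ zeros. Therefore

$$\mathbb E_z\operatorname{wt}(C)\le4^\ell(4w^2)^{-\ell}X\le\delta X.$$

By (4), this is (5). □

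## 5. Fingerprint Network Formulation

A *dyadic box* is a set of register vectors obtained by fixing a binary prefix of each coordinate. Its *shape* is the vector $\mathbf k$ of prefix lengths. The *$\mathbf k$-fingerprint* of a vector lists the fingerprints of its prefixes of these lengths.

For each arc $a$, shape $\mathbf k\in\{0,\dots,b\}^{2\kappa}$, and seed $z$, build a layered automaton. It reads all variables defining $R_a$ in parallel, one bit position at a time. After $j$ positions, its state holds the following.

- For each of the $2\kappa$ register coordinates $i$, it holds the fingerprint and last bit of the prefix of length $\min\{j,k_i\}$.
- For each inequality, it holds the slack evaluated on the $j$-bit prefixes of the variables and of the constant, truncated to $[-4,4]$.

The slack evolves as $\Delta\mapsto2\Delta+d$ with $|d|\le4$. Once $|\Delta|\ge4$, it keeps this property and its sign, so truncation preserves the final sign. Accept when all final slacks are nonnegative.

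Introduce a flow of value $x_a$ from the initial state to the accepting states. A path decomposition of this flow gives a measure $\mu_{a,\mathbf k,z}$ on $R_a$ of mass $x_a$. The distribution of anything determined by the state at one layer is linear in the flow. The following are therefore linear constraints.

**(F1)** For each $a$, $\mathbf k$, and $i$, the $i$th coordinate marginals of $(\mu_{a,\mathbf k,z})_z$ are certified at positions $1,\dots,k_i$.

**(F2)** If $\mathbf k'$ increases one entry of $\mathbf k$ by one, then $\mu_{a,\mathbf k,z}$ and $\mu_{a,\mathbf k',z}$ give the same distribution of $\mathbf k$-fingerprints.

**(F3)** For every intermediate node $v$, shape $\mathbf k\in\{0,\dots,b\}^\kappa$, and seed $z$, the exit registers under $\sum_{a\text{ into }v}\mu_{a,(\mathbf0,\mathbf k),z}$ have the same distribution of $\mathbf k$-fingerprints as the entry registers under $\sum_{a\text{ out of }v}\mu_{a,(\mathbf k,\mathbf0),z}$.

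In (F2), the stored last bit lets us recover the shorter fingerprint by linearity. Constraint (F3) with $\mathbf k=\mathbf0$ makes $x$ a flow. We call the whole homogeneous system the *fingerprint formulation*. Its coefficients are $0,\pm1$, and its *size* counts variables, constraints, and nonzeros.

**Theorem 1.** *Given a register network, an integer $N\ge1$, and $0<\xi<1$, there is a fingerprint formulation of size $|A|(2mbN/\xi)^{O(\kappa^2)}$, constructible in time polynomial in this bound, with the following properties.*

*(a) Every nonnegative combination of feasible paths extends to a solution.*

*(b) For every solution $x$ and all threshold sets with $|G_v|\le N$, there is a path decomposition of $x$ in which implausible paths have total weight at most $\xi|x|$.*

**Proof.** Put $\eta=2\kappa b\delta$ and $\zeta=(Nb+1)^{2\kappa}\eta$, and choose $\delta$ so that $(2m+2)\zeta=\xi$. The size per arc is $(2b/\delta)^{O(\kappa)}$, as required.

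For (a), take register vectors witnessing a feasible path, and use the corresponding point masses for every seed and shape. Then take nonnegative combinations.

For (b), let $\bar\mu_{a,\mathbf k}=\mathbb E_z\mu_{a,\mathbf k,z}$. Let $B$ be a dyadic box whose shape is at most $\mathbf k$ coordinatewise. By (F1) and Proposition 1, the average mass whose fingerprints match those of $B$ lies between $\bar\mu_{a,\mathbf k}(B)$ and $\bar\mu_{a,\mathbf k}(B)+\eta x_a$.

Define $p_a(B)=\bar\mu_{a,\mathbf k}(B)$, where $\mathbf k$ is exactly the shape of $B$. If $B_0,B_1$ are the halves of $B$ in one coordinate, (F2) yields

$$|p_a(B)-p_a(B_0)-p_a(B_1)|\le\eta x_a.\tag{6}$$

Let $X_v$ be the flow through $v$. For a dyadic box $C\subseteq I^\kappa$, (F3) yields

$$\Big|\sum_{a\text{ into }v}p_a(I^\kappa\times C)-\sum_{a\text{ out of }v}p_a(C\times I^\kappa)\Big|\le\eta X_v.\tag{7}$$

At node $v$, start with $I$ and repeatedly halve any interval that contains both $g-1$ and $g$ for some $g\in G_v$. This produces at most $Nb+1$ intervals. Call their $\kappa$-fold products the *cells* of $v$. Vectors in one cell are equivalent.

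Form a network on the cells by giving the copy of $a$ from $C$ to $C'$ the weight $p_a(C\times C')$. A positive weight implies that $R_a$ meets $C\times C'$. Any path of positive-weight arcs from a source cell to a sink cell therefore projects to a plausible path.

Splitting a box into $s$ pieces takes $s-1$ halvings. By (6), the copies of $a$ have total weight within $\zeta x_a$ of $x_a$. By (6) and (7), the imbalance at one cell of an intermediate node $v$ is at most $2(Nb+1)^\kappa\eta X_v$. Since $\sum_vX_v\le m|x|$, the total intermediate imbalance is at most $2m\zeta|x|$.

Flow decomposition now gives source-to-sink paths of total weight at least $(1-\zeta-2m\zeta)|x|$. Divide their weights by $1+\zeta$ and project them. The result is a combination $x'\le x$ of plausible paths with $|x'|\ge(1-\xi)|x|$. Decompose the flow $x-x'$ arbitrarily. □

The formulation is built before the thresholds are chosen. We may therefore choose them, in the analysis, to suit an objective.

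## 6. Dominating Routes with Limited Leapfrogging

### 6.1. Breaking Up Leapfrogging

A ride *covers* the legs of travel between its two stops. Two rides *cross* if their four stops alternate. A *cluster* is a connected component of the crossing graph.

The next proposition is an instance of fractional fragility (Dvořák 2016). We prove it by removing shortest paths, as in the decompositions of Abraham et al. (2018).

**Proposition 2.** *For an integer $k\ge1$, put $B_0=0$ and $B_Q=k(B_{Q-1}+1)(2QB_{Q-1}+1)$. From any set of rides covering each leg at most $Q$ times, one can delete a random subset so that each ride is deleted with probability at most $1/k$ and every remaining cluster has at most $B_Q$ rides.*

**Proof.** Use induction on $Q$, treating each cluster separately. Take a shortest path $\rho_1,\dots,\rho_s$ in the crossing graph from the ride with the first stop to the ride with the last stop. It covers every leg spanned by the cluster. The other rides cover each leg at most $Q-1$ times, so induction breaks them into pieces of at most $B'=B_{Q-1}$ rides.

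Choose a residue modulo $k$ uniformly, and delete $\rho_i$ when $\lfloor i/(B'+1)\rfloor$ has that residue. A piece adjacent to both $\rho_i$ and $\rho_j$ forces $|i-j|\le B'+1$, because the path is shortest. Thus neither a piece nor a chord connects two surviving stretches of the path.

Each stretch has at most $k(B'+1)$ rides. Each ride crosses at most $2Q$ others, as every ride crossing it is open at one of its stops. The bound follows. □

### 6.2. Closed Subpaths

Fix an integer $B\ge1$ and any subnetwork of the event network. *Mark* each ride as active or ignored, with the depot ride always active. An ignored ride keeps its stops, windows, and demand, but loses its ride limit. Recording the marks of open rides in the nodes gives a network with at most $2^{Q+1}|A|$ arcs.

Assign these arcs integer *rewards* of absolute value at most $\Gamma$, and put $M=2^{Q+1}|A|+2m\Gamma+1$. From now on, clusters consist of active rides only.

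**Definition 4 (Tame and Closed).** A marked path is *tame* if every cluster has at most $B$ rides. A subpath without depot stops is *closed* if it contains both or neither of the stops of each active ride. Tameness of a closed subpath refers to its own rides. Its *type* consists of its two marked end nodes and its total reward.

Active rides inside a closed subpath cross none outside it. Replacing a closed subpath by a tame closed subpath of the same type therefore preserves tameness, reward, and the pairing of the other active stops.

**Lemma 1.** *An active ride outside a cluster has either all or none of that cluster's stops between its own stops.*

**Proof.** Each ride of the cluster has both or neither of its stops there. If one has both, then any ride crossing it has at least one, and hence both. The cluster is connected. □

In particular, the gaps between consecutive stops of a cluster are closed.

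A *level-0 block* is a single stop of an ignored ride. For $h\ge1$, a *level-$h$ block* is either such a stop or a tame closed subpath running from the first to the last stop of a cluster, whose nonempty gaps are level-$(h-1)$ subpaths. A *level-$h$ subpath* is a concatenation of level-$h$ blocks.

A tame closed subpath whose own active rides cover each leg at most $h$ times has level $h$. To see this, split off blocks from the left and use induction, noting that a cluster covers every leg in its span. In particular, every tame closed subpath has level $Q$.

The *region* of a closed subpath consists of the pairs $(\sigma,\tau)\in[0,H]^2$ for which it can start no earlier than $\sigma$ and finish by $\tau$. A *basic region* has the form

$$\mathcal R(T,E,L)=\{(\sigma,\tau)\in[0,H]^2:\ \sigma\le L,\ \tau\ge\sigma+T,\ \tau\ge E\}.$$

These three parameters also describe fragment timing in Rist and Forbes (2021). The next proof uses the breakpoint argument of Foschini, Hershberger, and Suri (2014).

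**Proposition 3.** *Let each of the $J$ arcs of an acyclic multigraph carry a basic region. For any two vertices, the union of the composed regions along all paths between them is a union of at most $4J+2$ basic regions.*

**Proof.** Discard empty regions, and normalize the others so that $0\le E\le H$ and $L\le\min\{H,H-T\}$. Fix the starting vertex. Let $f_v(\sigma)$ be the earliest arrival at $v$ when starting at time $\sigma$, or $\infty$ if none exists. This function is nondecreasing.

For an arc leaving $v$, each of the tests $f_v(\sigma)\le L$ and $f_v(\sigma)+T\le E$ changes its outcome at most once. Divide $[0,H]$ into at most $2J+1$ intervals on which all outcomes are constant. On one such interval $[s,s']$, topological induction gives

$$f_v(\sigma)=\min\{\sigma+c_1,c_2\},\qquad c_1,c_2\in\mathbb Z\cup\{\infty\}.$$

The regions $\mathcal R(c_1,s+c_1,s')$ and $\mathcal R(-H,c_2,s')$, each omitted if its constant is infinite, cover the attainable pairs with $\sigma\in[s,s']$. By monotonicity, they contain only attainable pairs. □

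A *pattern* is a sequence of marked arcs and types. It is *filled* by replacing each type with a tame closed subpath of that type.

Suppose we choose a basic region for each type in a pattern. Its *timing system* has a time at each junction and at both ends, and a service time for each arc. It imposes (1), the chosen regions, and the limits of active rides with both stops among the listed arcs. Its solutions form a zone.

**Proposition 4.** *For fixed $Q$, the union of the regions of all tame closed subpaths of one type is a union of $M^{O(B^Q)}$ basic regions.*

**Proof.** Let $n_h\ge1$ bound the number needed for level-$h$ subpaths of any one type.

A level-$h$ block has a pattern with at most $2B$ arcs, separated by the types of its nonempty gaps. There are $M^{O(B)}$ such patterns. Filling one with any level-$(h-1)$ subpaths gives another level-$h$ block of the same type.

For each gap, choose one of its at most $n_{h-1}$ basic regions, and project the timing system onto its two end times. The resulting zone is closed under decreasing $\sigma$ and increasing $\tau$ within $[0,H]$. If nonempty, it contains $(0,H)$. Lower bounds on $\sigma$ and upper bounds on $\tau$ or $\tau-\sigma$ are then redundant, so it is a basic region. All level-$h$ blocks are thus represented exactly by $(Mn_{h-1})^{O(B)}$ basic regions, each with a type.

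Use these regions as arcs between pairs consisting of a marked node and an accumulated reward. Paths in this graph represent concatenations of blocks. Proposition 3 gives $n_h\le(Mn_{h-1})^{O(B)}$. The same argument with single stops gives $n_0\le M^{O(1)}$. Take $h=Q$. □

### 6.3. Choosing the Thresholds

For a marked prefix $P$, let $\operatorname{Reach}(P)$ be the set of clock vectors attained by its schedules. The start times of ignored rides are unrestricted. For the empty prefix, every clock vector is allowed. For any marked arc $a$ extending $P$,

$$y\in\operatorname{Reach}(P),\quad(y,\bar y)\in R_a\quad\Longrightarrow\quad\bar y\in\operatorname{Reach}(Pa).\tag{8}$$

Here $R_a$ is the original relation, which checks all ride limits.

**Proposition 5.** *For fixed $Q$, there are threshold sets of size $M^{O(B^{Q+1})}$ with the following property. If a plausible path is given a tame marking, then some marked path with the same reward has a schedule.*

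**Proof.** Split a tame path into a nonempty prefix $P$ and a nonempty suffix $S$. Call a cluster *pending* if it has stops in both. Each pending cluster has a ride open at the split, so there are at most $Q+1$ of them.

Their stops divide the rest of $P$ into closed subpaths. Indeed, any other active ride with a stop in $P$ lies entirely in $P$. It cannot surround a whole pending cluster, so by Lemma 1 it surrounds no stop of one. Thus $P$ has a pattern with at most $2B(Q+1)$ arcs and at most that many types.

For every pattern arising in this way, choose basic regions from Proposition 4 in all possible ways. Project each timing system onto the current time and the start times of open active rides. This gives $M^{O(B^{Q+1})}$ zones. Include enough thresholds at each node to make all of its zones closed under equivalence.

Suppose $y\in\operatorname{Reach}(P)$ and $y'$ is equivalent to $y$. A schedule attaining $y$ places it in one of the zones for the pattern of $P$. That zone also contains $y'$. Take a solution of its timing system that projects to $y'$. Each gap's pair of times is attained by some tame closed subpath of the prescribed type. Filling the pattern with these subpaths gives a prefix $P'$ such that:

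- $P'$ has the same marked end node and reward as $P$;
- $P'S$ is tame;
- $y'\in\operatorname{Reach}(P')$.

Now follow the given plausible path. Apply (8) on each arc and this replacement at each intermediate node. After the last arc, we have a scheduled marked path with the original reward. □

## 7. Bounds

### 7.1. Time Windows and Ride Times

Let $A_p$ be the event arcs that pick up customer $p$, and let $c_a$ be the travel cost of arc $a$. Our model is

$$\min\Big\{\sum_ac_ax_a:\ \sum_{a\in A_p}x_a=1\ \ \forall p,\ \ |x|\le K,\ \ x\text{ satisfies the fingerprint formulation}\Big\}.\tag{9}$$

Write $z_F(K)$ for its LP value.

**Theorem 2.** *For each capacity $Q$ there is a constant $C_Q$ such that the following holds for every instance of Section 2 and every $0<\varepsilon\le1$. Model (9) can be constructed, with constraints independent of the costs, in size and time $(n\log_2H)^{(2/\varepsilon)^{C_Q}}$, so that:*

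*(a) its solutions with integral $x$ correspond exactly to the feasible DARP solutions;*

*(b) its LP value satisfies*

$$\frac{z_{SP}((1+\varepsilon)K)}{1+\varepsilon}\le z_F(K)\le z_{SP}(K).$$

*In particular, with an unrestricted fleet, $z_{SP}/(1+\varepsilon)\le z_F\le z_{SP}$.*

**Proof.** Put

$$k=\lceil8/\varepsilon\rceil,\quad B=B_Q,\quad U=\lceil8mn/\varepsilon\rceil,\quad\Gamma=nU,\quad\xi=\frac{\varepsilon}{8n^2}.$$

Apply Theorem 1, taking $N$ to be the larger of $\kappa$ and the bound of Proposition 5. For fixed $Q$, the number $B$ is polynomial in $k$, which gives the stated size. Theorem 1(a) shows that $z_F(K)\le z_{SP}(K)$ and that every DARP solution is represented.

For (a), an integral $x$ decomposes into itineraries that share no customer stop. These are the only paths in its support, and each has weight one in any decomposition. Fix one and mark all its rides active. The reachable set of each prefix is a zone, so choose thresholds that make these zones closed under equivalence. As $\xi K<1$, Theorem 1(b) makes the itinerary plausible. Induction using (8) gives it a schedule.

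For (b), let $x$ be a feasible LP solution of cost $C$. Suppose no fractional cover by routes has cost at most $(1+\varepsilon)C$ and fleet at most $(1+\varepsilon)K$. Farkas' lemma gives nonnegative $\pi_p,\beta,\gamma$, normalized so that $\sum_p\pi_p=1$, with

$$\pi(R)\le\beta c(R)+\gamma\quad\text{for every route }R,\qquad\beta C+\gamma K<\frac1{1+\varepsilon}\le1-\frac\varepsilon2.\tag{10}$$

Here $\pi(R)=\sum_pa_p(R)\pi_p$. Every itinerary $P$ has $\pi(P)\le n$.

Consider the subnetwork of arcs with $\beta c_a\le n$. Let $\pi_a=\pi_p$ if marked arc $a$ starts an active ride of customer $p$, and let $\pi_a=0$ otherwise. Assign reward $\lfloor U(\pi_a-\beta c_a)\rfloor$, and take the thresholds of Proposition 5. We claim that every plausible path $P$ satisfies

$$(1-\varepsilon/8)\,\pi(P)\le\beta c(P)+\gamma+\frac{\varepsilon}{8n}.\tag{11}$$

This is immediate if $P$ leaves the subnetwork. Otherwise, Proposition 2 gives a tame marking whose active rides have total price at least $(1-1/k)\pi(P)$. The depot ride crosses nothing and remains active. Proposition 5 gives a scheduled marked path with the same reward.

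Delete its ignored rides. This does not increase cost and leaves a route, unless no customer remains. In either case, (10) and nonnegativity show that the reward is at most $U\gamma$. Rounding loses at most one per arc, so

$$(1-1/k)\pi(P)-\beta c(P)\le\gamma+m/U.$$

This proves (11).

Decompose $x$ using Theorem 1(b). The total price is one, and implausible paths carry at most $n\xi K\le\varepsilon/8$ of it. Summing (11) over the plausible paths gives

$$(1-\varepsilon/8)^2\le\beta C+\gamma K+\varepsilon/8<1-3\varepsilon/8,$$

a contradiction. The required fractional cover therefore exists, and deleting excess rides makes it a partition. □

Because (9) is an explicit LP, its bound can be computed in polynomial time for fixed $Q$ and $\varepsilon$.

### 7.2. Time Windows Alone

With one clock, neither deletion nor the triangle inequality is needed to approximate the path polytope.

**Theorem 3.** *Consider an acyclic network whose arcs carry basic regions with integer parameters in $[0,H]$. For $0<\varepsilon\le1$, there is a constructible LP of size $|A|(2m\log_2H/\varepsilon)^{O(1)}$ whose projection contains every feasible path and lies within $\ell_1$-distance $\varepsilon$ of the convex hull of these paths.*

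**Proof.** This is a register network of constant width. Put $U=\lceil2m/\varepsilon\rceil$, $N=2mU+1$, and $\xi=\varepsilon/(4m)$. Use Theorem 1 and require $|x|=1$.

Given $u\in[-1,1]^A$, assign rewards $\lfloor Uu_a\rfloor$, as in approximation schemes for constrained paths (Hassin 1992). Let $g(v,s)$ be the earliest arrival at $v$ by a feasible prefix of reward $s$. Use its finite values as the thresholds at $v$.

Along a plausible path, the time after a prefix of reward $s$ is at least $g(v,s)$, because arcs and equivalence both preserve this statement. In particular, the path's final reward is attained by a feasible path. If $u^*$ is the maximum of $u$ over feasible paths, Theorem 1(b) gives

$$u\cdot x\le u^*+m/U+2m\xi\le u^*+\varepsilon.$$

Duality between the $\ell_1$ and $\ell_\infty$ norms completes the proof. □

For nonnegative costs, this LP has value at least $1-\varepsilon$ times the minimum cost of a feasible path. To see this, truncate each arc cost at that minimum and use the distance bound.

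Theorem 3 also gives Theorem 2(b) with size $n^{O(Q)}(\log H/\varepsilon)^{O(1)}$ when there are no ride or duration limits. Apply it to the event network with accuracy $\varepsilon/(2n^2)$, dropping the normalization $|x|=1$. If (10) held, let $u_a$ be the price of the pickup on $a$, if any, minus $\min\{\beta c_a,n\}$. Then $|u_a|\le n$, and every route has $u(R)\le\gamma$. Hence $1-\beta C\le u\cdot x\le\gamma K+\varepsilon/2$, contradicting (10).

### 7.3. Hard Instances

We use two results from Braun et al. (2015).

- Suppose a polyhedron has an extended formulation with $f$ inequalities. The matrix of slacks of any valid inequalities at any of its points has nonnegative rank at most $f+1$.
- A nonnegative matrix indexed by subsets $X,Y\subseteq\{1,\dots,d\}$ has nonnegative rank $2^{\Omega(d)}$ if its entries are $2$ when $X\cap Y=\emptyset$ and $1$ when $|X\cap Y|=1$.

**Theorem 4.** *For each $d\ge2$ there are DARP data with $Q=2$, $n=\Theta(d^2)$, $K=n$, and $\log H=O(n)$, for which all routes are elementary and the following holds with $\varepsilon=1/(d(n+2))$.*

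*Let a polyhedron of flows between locations contain every feasible DARP solution. Suppose its minimum is at least $z_{SP}/(1+\varepsilon)$ for all nonnegative costs obeying the triangle inequality. Then every extended formulation of it has $2^{\Omega(d)}=2^{\Omega(\varepsilon^{-1/3})}$ inequalities.*

**Proof.** *Encoding subsets.* For $Y\subseteq\{1,\dots,d\}$, let the bit $v_i$ indicate $i\notin Y$. For $i<j$, let bits $v_{ij}^{00},v_{ij}^{01},v_{ij}^{10},v_{ij}^{11}$ indicate the four membership patterns. These encodings are exactly the binary solutions of

$$v_i+v_{ij}^{10}+v_{ij}^{11}=1,\qquad v_j+v_{ij}^{01}+v_{ij}^{11}=1,\qquad v_{ij}^{00}+v_{ij}^{01}+v_{ij}^{10}+v_{ij}^{11}=1.$$

Represent each bit $v$ as the exclusive-or of two consecutive bits $s_v,u_v$. Require all $s_v$ to equal the first one, $s$. Replace each displayed equation with $g$ terms by $\sum u_v-(g-2)s=1$. Each $Y$ now has exactly two encodings, and they are complementary.

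Every equation has a residual in $[-3,3]$ on binary vectors. Multiplying the equations by distinct powers of four and adding gives one equivalent equation,

$$\sum_{i=1}^k w_i\sigma_i=W,\qquad\sigma\in\{0,1\}^k,\tag{12}$$

where $k=\Theta(d^2)$. This aggregation follows the approach of Pokutta and Van Vyve (2013). Put $S=\sum_i|w_i|$ and $V=4S$. Note that $|W|\le S$.

*The instance.* Number the $4k$ slots of the leapfrogging order

$$p_1,p_2,d_1,p_3,d_2,\dots,p_{2k},d_{2k-1},d_{2k}.$$

For each $j\le2k$, create two unit-demand customers, labeled $0$ and $1$, whose stops occupy slots $p_j$ and $d_j$. Thus $n=4k$. Customers with $j\in\{2i-1,2i\}$ form *stage $i$*.

Slot number $j$ has window $[jV-S,jV+S]$, except that the first is fixed at $V$ and the last at $4kV+W$. Set $H=(4k+2)V$, with depot windows $[0,H]$ and duration limit $H$.

Travel between distinct locations takes time $V$, except from slot $p_{2i}$ to slot $d_{2i-1}$. That leg takes $V+\sigma w_i$ if both labels are $\sigma$, and $V+2S$ if they differ. All these times lie in $[3S,6S]$, so the triangle inequality holds. A customer of stage $i$ with label $\sigma$ has ride limit $\sigma w_i$ plus $V$ times the difference of its two slot numbers.

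The windows force slots to be visited in increasing order, each at most once. Call a route *full* if it visits every slot. Each ride of a full route contains exactly one exceptional leg, that of its own stage. Its limit forces the two labels of the stage to agree and forbids waiting. The fixed end times then force (12). Conversely, every solution of (12) gives a full route. The two complementary encodings of $Y$ give a feasible DARP solution.

*The costs.* Fix $X\subseteq\{1,\dots,d\}$. Give cost one to legs between consecutive slots, from $o^+$ to the first slot, and from the last slot to $o^-$. Give all other legs cost two.

If $s_v,u_v$ are the bits of stages $i,i+1$, add a surcharge to the leg from $p_{2i+1}$ to $d_{2i}$ when the labels differ. The surcharge is $1/d$ for $v=v_j$ with $j\in X$, is $2/d$ for $v=v_{jj'}^{11}$ with $j,j'\in X$, and is zero otherwise. All costs remain in $[1,2]$ and obey the triangle inequality.

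A full route encoding $Y$ pays total surcharge

$$\frac{|X|-1+(1-|X\cap Y|)^2}{d}.$$

Every other route uses a leg of cost two. Each route therefore costs at least its number of customer stops plus $1+(|X|-1)/d$. Any fractional partition uses at least two vehicles, since two customers occupy the first slot. Consequently,

$$z_{SP}\ge z_X:=2n+2+2(|X|-1)/d.$$

As $z_X\le2n+4$, the assumed guarantee makes $c\cdot x\ge z_X-2/d$ valid for the polyhedron. Its slack at the solution for $Y$ is

$$\frac2d\Big(1+(1-|X\cap Y|)^2\Big).$$

The two quoted results give the lower bound. □

## 8. Conclusion

For fixed capacity and accuracy, and under the triangle inequality, the DARP has an exact polynomial-size formulation whose relaxation approaches the nonelementary set-partitioning bound, up to a slight enlargement of the fleet. Fingerprints allow a single LP to inherit nearly the full strength of all small time discretizations. Leapfrogging determines the price of accuracy: with ride limits it can force size exponential in a power of $1/\varepsilon$, whereas time windows alone require only polynomial size. Reducing the exponents enough for computation remains open.

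## References

Abraham I, Filtser A, Gupta A, Neiman O (2018) Metric embedding via shortest path decompositions. *Proc. 50th ACM Sympos. Theory Comput.*

Alyasiry AM, Forbes M, Bulmer M (2019) An exact algorithm for the pickup and delivery problem with time windows and last-in-first-out loading. *Transportation Sci.* 53(6):1695–1705.

Bazzi A, Fiorini S, Huang S, Svensson O (2016) Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737.

Bienstock D (2008) Approximate formulations for 0-1 knapsack sets. *Oper. Res. Lett.* 36(3):317–320.

Boland N, Hewitt M, Marshall L, Savelsbergh M (2017) The continuous-time service network design problem. *Oper. Res.* 65(5):1303–1321.

Braun G, Fiorini S, Pokutta S, Steurer D (2015) Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40(3):756–772.

Cormode G, Muthukrishnan S (2005) An improved data stream summary: The count-min sketch and its applications. *J. Algorithms* 55(1):58–75.

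Dill DL (1990) Timing assumptions and verification of finite-state concurrent systems. *Lecture Notes in Computer Science* 407:197–212.

Dvořák Z (2016) Sublinear separators, fragility and subexponential expansion. *Eur. J. Combin.* 52:103–119.

Feige U, Raghavan P, Peleg D, Upfal E (1994) Computing with noisy information. *SIAM J. Comput.* 23(5):1001–1018.

Foschini L, Hershberger J, Suri S (2014) On the complexity of time-dependent shortest paths. *Algorithmica* 68(4):1075–1097.

Gaul D, Klamroth K, Stiglmayr M (2022) Event-based MILP models for ridepooling applications. *Eur. J. Oper. Res.* 301(3):1048–1063.

Golak J, Schulz A (2026) Ride-time inequalities for the event-based formulation of the dial-a-ride problem. arXiv:2611.12134.

Gschwind T, Irnich S (2015) Effective handling of dynamic time windows and its application to solving the dial-a-ride problem. *Transportation Sci.* 49(2):335–354.

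Hassin R (1992) Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* 17(1):36–42.

Kalai YT, Raz R, Regev O (2016) On the space complexity of linear programming with preprocessing. *Proc. 7th Innovations Theoret. Comput. Sci. Conf.*

Munari P, Dollevoet T, Spliet R (2017) A generalized formulation for vehicle routing problems. Preprint.

Pokutta S, Van Vyve M (2013) A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.* 41(4):347–350.

Rist Y, Forbes MA (2021) A new formulation for the dial-a-ride problem. *Transportation Sci.* 55(5):1113–1135.

Ropke S, Cordeau JF (2009) Branch and cut and price for the pickup and delivery problem with time windows. *Transportation Sci.* 43(3):267–286.

Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3):411–430.

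Van Vyve M, Wolsey LA (2006) Approximate extended formulations. *Math. Programming* 105:501–522.

Yarkony J, van Hoeve WJ, Karahalios A, Karyamsetty M, Khalilpourazari S, Rousseau LM, Zhu X (2026) Strengthening compact vehicle routing formulations through arc-flow aggregation and refinement. arXiv:2611.20310.
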